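# Erasure recovery matrices with noise bounds independent of the frame length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver who holds a dual frame and an erasure recovery matrix can repair erasures without being given the encoding frame. We determine what this costs in noise. Consider any frame for $\mathbb R^n$ that remains a frame after any $m$ erasures. If $k\ge C(n+m\log 2n)$, then there are a dual frame and a recovery matrix with at most $k$ rows whose error covariance, for every erasure set, is at most $1+Cmn/k$ times that of least squares with the encoder known. No bound smaller than $1+mn/k$ holds for all frames. Even with the minimal number $k=m$ of rows, the factor can be kept below $(2n)^{Cm}$. None of these bounds involves the length of the frame. For Parseval frames with sufficiently short vectors, we also attain the optimal trade-off between noise and the disclosed energy of the encoder, up to a factor $1+\epsilon$. Finally, we prove lower bounds for random sign frames.

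*Keywords:* Frames, erasures, erasure recovery matrices, encoder protection, Kadison–Singer partitions

## 1. Introduction

Suppose that a signal in $\mathbb R^n$ is encoded by its $N$ coefficients with respect to a frame, and that the channel erases at most $m$ of them and adds noise to the others. A receiver who knows the encoding frame can apply least squares to the surviving coefficients. The stability of this procedure is the subject of the theory of numerically erasure-robust frames [4,14].

The erasure recovery matrices of Han and Sun [6] and the bridging method of Larson and Scholze [8] repair the missing coefficients instead. Han, Larson, Scholze and Sun [5] observed that a dual frame and a $k\times N$ recovery matrix need not determine the encoder, which can therefore be protected from the receiver. Each row of the matrix gives away $n$ linear equations for the encoder, so $k$ should be small. Theorem 6.5 of [5] bounds the amplification of $m$-sparse noise when the matrix is Gaussian, $k$ is of order $m\log(eN/m)$, and the encoder is built to fit the matrix. Noise that is not sparse is studied there numerically.

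We ask the following question. *If the encoder is prescribed, how many rows must be disclosed for the receiver to decode almost as accurately as if he knew it?* One might expect the answer to grow with $N$, because the noise amplification in the repaired coefficients does (Remark 2.3). We show that for the reconstructed signal it does not. Over all frames, the number of rows needed to come within a factor $1+\epsilon$ of least squares, for $0<\epsilon\le1$, is of order exactly $mn/\epsilon$.

We are not aware of earlier work on this question. The theory of optimal dual frames (cf. [9]) minimizes the error made when erasures are left unrepaired. Robust coresets [7] are small summaries that survive deletions, but they retain only a few coordinates and so lose the averaging of noise: using only $p$ coefficients of an equal-norm Parseval frame costs a factor of at least $N/p$. Our constructions aggregate coordinates instead. They use the partition theorem of Marcus, Spielman and Srivastava [11] and a reweighting idea of Cohen et al. [2].

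Section 2 defines the loss relative to least squares, and Section 3 contains two lemmas. In Section 4, it is shown that every frame that tolerates $m$ erasures admits loss at most $1+Cmn/k$ when $k\ge C(n+m\log 2n)$, and loss at most $(2n)^{Cm}$ when $k=m$. The latter is a quantitative counterpart of the existence result [5, Theorem 4.2].

A loss close to $1$ forces the dual frame to be close to the standard dual, which reveals the encoder. Section 5 therefore treats protection quantitatively. For Parseval frames with short vectors, we disclose only about a fraction $s/n\le 1/2$ of the encoder's energy, at the nearly optimal loss $(1+\epsilon)n/s$. Section 6 proves the matching lower bound $1+mn/k$. It also shows that, for $k\geq n$, exponentially long random sign frames have squared noise amplification at least of order $mn/(k\log^22m)$.

## 2. Frames, erasures and decoding pairs

All spaces are real. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $P_W$ for the orthogonal projection onto $W$, and $\preceq$ for the positive semidefinite order.

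We identify a frame $\{g_j\}_{j=1}^N$ for $\mathbb R^n$ with its $n\times N$ synthesis matrix $G$. Its analysis operator is $\Theta=G^*$. For $B\subset\{1,\dots,N\}$, let $\mathbb R^B$ be the space of vectors supported in $B$, let $D_B$ be the projection onto it, and put
$$S_B=GD_B\Theta=\sum_{j\in B}g_jg_j^*.$$
Fix $m\ge1$. An *erasure set* is a set $\Lambda$ of at most $m$ indices, possibly empty. The frame satisfies the *minimal redundancy condition for $m$ erasures* if $S_{\Lambda^c}$ is invertible for every erasure set. This condition is necessary for recovery, and we assume it throughout.

**Definition 2.1.** A *decoding pair with $k$ rows* for $G$ consists of an $n\times N$ matrix $F$ with $F\Theta=I$, and a $k\times N$ matrix $M$ with $M\Theta=0$ in which any $m$ columns are linearly independent.

Thus $F$ is a dual frame and $M$ is an $m$-erasure recovery matrix. Let $F_\Lambda$ and $M_\Lambda$ consist of the columns indexed by $\Lambda$. Repairing the coefficients by [5, (10)] and then synthesizing with $F$ amounts to applying
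$$R_\Lambda=F-F_\Lambda(M_\Lambda^*M_\Lambda)^{-1}M_\Lambda^*M.\tag{1}$$
This matrix vanishes on $\mathbb R^\Lambda$ and satisfies $R_\Lambda\Theta=I$. Under white noise of unit variance its error covariance is $R_\Lambda R_\Lambda^*$. Least squares has error covariance $S_{\Lambda^c}^{-1}$, which is optimal by the Gauss–Markov theorem.

**Definition 2.2.** The *loss* of $(F,M)$ is the least $L$ such that
$$R_\Lambda R_\Lambda^*\preceq L\,S_{\Lambda^c}^{-1}\quad\text{for every erasure set }\Lambda.$$
Let $\mathcal L(n,m,k)$ be the supremum, over frames for $\mathbb R^n$ of all lengths, of the infimum of the losses of their decoding pairs with at most $k$ rows.

A bound on the loss controls both the mean squared error under white noise and the amplification $\|R_\Lambda\|$ of arbitrary noise.

The *disclosed space* $W$ of a pair is the span of the rows of $F$ and $M$. The row space of $M$ is $W\cap\ker G$. A frame with analysis operator $\Theta'$ has the same decoding pair exactly when $P_W\Theta'=P_W\Theta$. These frames form an affine space of dimension at least $n(N-n-k)$.

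**Remark 2.3.** Put $q_j=\|P_{W\cap\ker G}\,e_j\|^2$. Then
$$q_j>0,\qquad \sum_jq_j\le k,\qquad u_j^2\le q_j\|u\|^2\quad(u\in W\cap\ker G).\tag{2}$$
A single erasure at $j$ is repaired by means of some $u\in W\cap\ker G$ with $u_j=1$. For some $j$ this forces $\|u\|^2\ge N/k$, so the repair map has norm at least $\sqrt{N/k-1}$. Bounds independent of $N$ therefore cannot be obtained by estimating repair and synthesis separately.

We will construct the disclosed space first. For a subspace $W\subset\mathbb R^N$, let
$$W_\Lambda=\{w\in W:D_\Lambda w=0\},\qquad J_\Lambda(W)=GP_{W_\Lambda}\Theta.$$
Call $W$ *$L$-sufficient* if $J_\Lambda(W)\succeq L^{-1}S_{\Lambda^c}$ for every erasure set. This property passes to larger subspaces. Since $W_\Lambda$ is the orthogonal complement of $P_W\mathbb R^\Lambda$ in $W$, every nonzero matrix $\Phi$ with rows in $W$ satisfies
$$\langle J_\Lambda(W)x,x\rangle=\min_{z\in\mathbb R^\Lambda}\|P_W(\Theta x-z)\|^2\ge\|\Phi\|^{-2}\min_{z\in\mathbb R^\Lambda}\|\Phi(\Theta x-z)\|^2.\tag{3}$$

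**Proposition 2.4.** *Let $W$ be $L$-sufficient.*

1. *If no nonzero $m$-sparse vector is orthogonal to $W$, then $W$ is the disclosed space of a decoding pair with $\dim W-n$ rows and loss at most $L$.*
2. *In any case, there is a decoding pair with at most $\dim W-n+m$ rows and loss at most $L$.*

**Proof.** For the first part, note that $G$ maps $W$ onto $\mathbb R^n$ because $J_\emptyset(W)$ is invertible. Let the rows of $M$ be an orthonormal basis of $W\cap\ker G$. Let $F^*$ be the right inverse of $G$ whose range is the orthogonal complement of $W\cap\ker G$ in $W$.

Suppose that $z\in\mathbb R^\Lambda$ and $Mz=0$. Then $z\in W^\perp+\Theta\mathbb R^n$, so $P_W(\Theta x-z)=0$ for some $x$. By (3) we have $x=0$. Hence $z\perp W$, and so $z=0$. Thus $(F,M)$ is a decoding pair.

The solutions of $Gw=f$ in $W$ are the vectors $w=F^*f+M^*a$, and $\|w\|^2=\|F^*f\|^2+\|a\|^2$. Such a vector lies in $W_\Lambda$ exactly when $M_\Lambda^*a=-F_\Lambda^*f$. Minimizing $\|a\|$ and comparing with (1), we see that $R_\Lambda^*f$ is the shortest solution in $W_\Lambda$. That solution also equals $P_{W_\Lambda}\Theta J_\Lambda(W)^{-1}f$. Therefore
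$$R_\Lambda R_\Lambda^*=J_\Lambda(W)^{-1}\preceq LS_{\Lambda^c}^{-1}.$$

For the second part, adjoin to $W$ the rows of an $m\times N$ Vandermonde matrix with distinct nodes. □

We use the following form of the solution of the Kadison–Singer problem.

**Theorem 2.5** ([11, Corollary 1.5]). *Suppose that $\sum_ju_ju_j^*\preceq I$ and $\|u_j\|^2\le\delta$ for all $j$. For every positive integer $r$, the indices can be partitioned into sets $B_1,\dots,B_r$, possibly empty, such that $\|\sum_{j\in B_b}u_ju_j^*\|\le(r^{-1/2}+\delta^{1/2})^2$ for all $b$.*

In [11] the sum is assumed to equal $I$. The form above follows by adding short vectors and discarding them afterwards.

We also need three estimates for a $d\times p$ matrix $\Gamma$ with independent standard normal entries. For $t>0$,
$$\mathbb P\big(\|\Gamma\|>\sqrt d+\sqrt p+t\big)\le e^{-t^2/2},\qquad \mathbb P\big(\sigma_{\min}(\Gamma)<\sqrt d-\sqrt p-t\big)\le e^{-t^2/2},\tag{4}$$
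$$\mathbb P\big(\sigma_{\min}(\Gamma)\le tp^{-3/2}\big)\le t,\tag{5}$$
where $p\le d$ in the estimates for $\sigma_{\min}$. For (4), see [3, Theorem II.13]. For (5), note that $\sqrt p\,\sigma_{\min}(\Gamma)$ is at least the smallest distance from a column to the span of the other columns. Each of these distances is at most $t/p$ with probability at most $t/p$.

## 3. Partitioning the encoding frame

The first lemma sets aside a bounded number of frame vectors and divides the others into blocks, each of which is small relative to *every* surviving frame. The weights in its proof are a regularized version of those in [2, Lemma 1].

**Lemma 3.1.** *Let $r\ge3m$ be an integer. There are a positive definite matrix $A$ and a partition $\{1,\dots,N\}=H\cup B_1\cup\dots\cup B_r$ such that*
$$|H|\le nr,\qquad S_{B_b}\preceq\frac4rA,\qquad S_{H^c}\preceq A\preceq3S_{\Lambda^c}$$
*for every $b$ and every erasure set $\Lambda$.*

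**Proof.** Choose $\eta>0$ with $\eta I\preceq S_{\Lambda^c}$ for all erasure sets. For $t\in(0,1]^N$, let $A(t)=\eta I+\sum_jt_jg_jg_j^*$. The function
$$\log\det A(t)-\frac1r\sum_j\log t_j$$
tends to infinity when some $t_j$ tends to $0$, so it has a minimizer $t$. Put $A=A(t)$ and $H=\{j:t_j<1\}$. Differentiating in $t_j$ gives
$$t_j\langle A^{-1}g_j,g_j\rangle\le\frac1r,\quad\text{with equality for }j\in H.$$
The left sides sum to at most $n$, so $|H|\le nr$.

The same inequalities say that $t_jg_jg_j^*\preceq A/r$. Hence
$$A\preceq\eta I+S_{\Lambda^c}+\frac mrA\preceq2S_{\Lambda^c}+\frac13A,$$
which gives $A\preceq3S_{\Lambda^c}$. Clearly $S_{H^c}\preceq A$. To obtain the blocks, apply Theorem 2.5 with $\delta=1/r$ to the vectors $A^{-1/2}g_j$, $j\notin H$. □

The second lemma allows us to keep only $s$ dimensions of each block. It is a weighted form, uniform over deletions, of the familiar fact that random subspaces form nearly tight fusion frames (cf. [1]).

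**Lemma 3.2.** *Let $0<\epsilon\le1$, $1\le s\le n$ and $r\ge m$, and suppose that*
$$rs\ge C\epsilon^{-2}\big(n+m\log(er/m)\big).\tag{6}$$
*Let $T_1,\dots,T_r$ be $n\times n$ matrices with $\|T_b\|^2\le4/r$ and $\sum_bT_b^*T_b\preceq I$. Then there are orthogonal projections $\Pi_b$ of rank $s$ such that*
$$\Big\|\sum_{b\notin E}T_b^*\Big(\frac ns\Pi_b-I\Big)T_b\Big\|\le\epsilon\quad\text{whenever }|E|\le m.$$

**Proof.** Choose the $\Pi_b$ independently and uniformly at random. Fix $E$ and a unit vector $x$. The quadratic form at $x$ is distributed as $\sum_{b\notin E}a_b(\xi_b-1)$, where $a_b=\|T_bx\|^2$ and the $\xi_b$ are independent copies of $\xi=\frac ns\|\Pi_1e_1\|^2$. We have $a_b\le4/r$ and $\sum_ba_b^2\le4/r$.

Multiplying $\xi$ by an independent $\chi_n^2/n$ variable produces a $\chi_s^2/s$ variable. Jensen's inequality therefore gives
$$\mathbb Ee^{u(\xi-1)}\le\mathbb Ee^{u(\chi_s^2/s-1)}\le e^{2u^2/s}\qquad(|u|\le s/4).$$
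So the moment generating function of the quadratic form is at most $e^{8u^2/(rs)}$ for $|u|\le rs/16$. Taking $u=\pm\epsilon rs/32$, we find that its absolute value exceeds $\epsilon/2$ with probability at most $2e^{-\epsilon^2rs/128}$.

There are at most $(er/m)^m$ sets $E$. The sphere has a $1/4$-net of size at most $9^n$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net [13, Chapter 4]. By (6), a union bound completes the proof. □

## 4. Constructions of decoding pairs

Given a partition into blocks, write $S_b=S_{B_b}$. Take a polar decomposition $D_{B_b}\Theta=U_bS_b^{1/2}$, where $U_b:\mathbb R^n\to\mathbb R^{B_b}$ is a partial isometry. Then $U_b^*\Theta=S_b^{1/2}$.

**Construction Algorithm 1.**

**Step 1.** *Choose $r\ge3m$, and obtain $A,H,B_1,\dots,B_r$ from Lemma 3.1.*

**Step 2.** *Choose orthogonal projections $\Pi_1,\dots,\Pi_r$ of rank $s$ on $\mathbb R^n$.*

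**Step 3.** *Choose a linear map $\Phi_H$ on $\mathbb R^H$ of norm at most $1$.*

**Step 4.** *Let $\Phi y=(\Phi_HD_Hy,\ \Pi_1U_1^*y,\ \dots,\ \Pi_rU_r^*y)$, and let $W$ be the row space of $\Phi$.*

The components of $\Phi$ act on disjoint sets of coordinates, so $\|\Phi\|\le1$. For an erasure set $\Lambda$, let $E=\{b:B_b\cap\Lambda\ne\emptyset\}$. Then $|E|\le m$, and for $z\in\mathbb R^\Lambda$,
$$\|\Phi(\Theta x-z)\|^2\ge\|\Phi_HD_H(\Theta x-z)\|^2+\sum_{b\notin E}\|\Pi_bS_b^{1/2}x\|^2.\tag{7}$$
We also have
$$\|D_H(\Theta x-z)\|^2\ge\langle S_{H\setminus\Lambda}x,x\rangle,\qquad S_{H\setminus\Lambda}+S_{H^c}\succeq S_{\Lambda^c}.\tag{8}$$

Suppose that $r\ge72m$ and that (6) holds with $\epsilon=1/18$. Applying Lemma 3.2 to $T_b=S_b^{1/2}A^{-1/2}$, we can carry out Step 2 so that, for every erasure set,
$$\frac ns\sum_{b\notin E}S_b^{1/2}\Pi_bS_b^{1/2}\succeq S_{H^c}-\Big(\frac{4m}r+\frac1{18}\Big)A\succeq S_{H^c}-\frac13S_{\Lambda^c}.\tag{9}$$

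**Theorem 4.1.** *Let $G$ be a frame for $\mathbb R^n$ that satisfies the minimal redundancy condition for $m$ erasures. If $k\ge C(n+m\log2n)$, then $G$ has a decoding pair with at most $k$ rows and loss at most $1+Cmn/k$.*

**Proof.** First suppose that $k\ge72mn$. Take $r=\lfloor k/(3n)\rfloor\ge24m$, $s=n$ and $\Phi_H=I$. By (7), (8) and Lemma 3.1,
$$\|\Phi(\Theta x-z)\|^2\ge\Big\langle\Big(S_{\Lambda^c}-\frac{4m}rA\Big)x,x\Big\rangle\ge\Big(1-\frac{12m}r\Big)\langle S_{\Lambda^c}x,x\rangle.$$
By (3), $W$ is $L$-sufficient with $L=1+24m/r\le1+75mn/k$. Since $\dim W\le2nr$, Proposition 2.4 gives a pair with at most $2nr+m\le k$ rows.

Now suppose that $k<72mn$. Take
$$r=72m,\qquad s=\lfloor k/(3r)\rfloor,\qquad d=\lfloor k/3\rfloor.$$
If the constant in the hypothesis is large enough, then $1\le s\le n$ and $rs\ge k/6$, and (6) holds with $\epsilon=1/18$. Choose the projections so that (9) holds.

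Let $\Gamma$ be a standard Gaussian $d\times|H|$ matrix. (If $H$ is empty, omit this component.) Since $|H|\le72mn$, there are at most $(72en)^m$ subspaces of the form $D_H(\Theta\mathbb R^n+\mathbb R^\Lambda)$, each of dimension at most $n+m$. Apply (4) with $t=\sqrt d/4$ and take a union bound. Because $d\ge C(n+m\log2n)$ and $d\le24mn$, there is a realization such that
$$\|\Gamma\|\le15\sqrt{mn},\qquad \|\Gamma y\|\ge\tfrac12\sqrt d\,\|y\|\quad\text{on all of these subspaces}.$$

Put $\Phi_H=\Gamma/(15\sqrt{mn})$ and $\theta=d/(900mn)$. Since $s\ge k/(432m)$, we have $\theta\le s/n$. Thus (7), (8) and (9) give
$$\|\Phi(\Theta x-z)\|^2\ge\theta\Big\langle\Big(S_{H\setminus\Lambda}+S_{H^c}-\frac13S_{\Lambda^c}\Big)x,x\Big\rangle\ge\frac{2\theta}3\langle S_{\Lambda^c}x,x\rangle.$$
So $W$ is $(Cmn/k)$-sufficient. Finally, $\dim W+m\le d+rs+m\le k$, and Proposition 2.4 applies. □

The case emphasized in [5] is $k=m$. Here we cannot append rows to obtain independent columns, as we did in Proposition 2.4. An arbitrary perturbation is not safe either, because the difference of two nearly equal columns can point in any direction. We separate the columns along polynomial curves instead. The number of limiting spans is then bounded independently of $N$.

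**Theorem 4.2.** *Every frame for $\mathbb R^n$ that satisfies the minimal redundancy condition for $m$ erasures has a decoding pair with exactly $m$ rows and loss at most $(2n)^{Cm}$.*

**Proof.** Run Construction Algorithm 1 with $s=1$, $\Phi_H=I$ and $r=C_1(n+m)$, where the integer constant $C_1\ge72$ is large enough for (6) to hold with $\epsilon=1/18$. Choose the projections so that (9) holds.

Write each rank-one component as a single row. Then $\Phi$ has $d=|H|+r\le2nr$ rows, and $\Phi e_j=a_je_{i(j)}$ for some scalars $a_j$. Here $i(j)$ is the row belonging to $j$ if $j\in H$, and the row belonging to the block of $j$ otherwise. By (8) and (9),
$$\sum_{i\notin i(\Lambda)}(\Phi\Theta x)_i^2\ge\frac2{3n}\langle S_{\Lambda^c}x,x\rangle.\tag{10}$$

Take independent standard Gaussian vectors $\phi_{i,l}\in\mathbb R^{n+m}$ for $1\le i\le d$ and $0\le l<m$. Let $\Gamma$ have columns $\phi_{1,0},\dots,\phi_{d,0}$. There are $\nu=\binom{d+m}m$ multi-indices $\mu\in\mathbb Z_{\ge0}^d$ with $|\mu|\le m$. For each of them put
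$$Z_\mu=\operatorname{span}\{\phi_{i,l}:l<\mu_i\}.$$
Almost surely $\dim Z_\mu=|\mu|$.

Let $X_\mu$ be obtained from $\Phi\Theta\mathbb R^n$ by setting the coordinates in the support of $\mu$ to zero. The columns of $\Gamma$ outside this support are independent of $Z_\mu$. Conditionally on $Z_\mu$, the restriction of $P_{Z_\mu^\perp}\Gamma$ to $X_\mu$ is therefore a standard Gaussian matrix with at least $n$ rows and at most $n$ columns.

By (5) and Markov's inequality, we can fix a realization for which all these restrictions are bounded below by $(4\nu n^{3/2})^{-1}$, and $\|\Gamma\|^2\le4d(n+m)$. For an erasure set $\Lambda$, let $\mu_i=|\{j\in\Lambda:i(j)=i\}|$. Then (10) gives
$$\operatorname{dist}(\Gamma\Phi\Theta x,Z_\mu)^2\ge\frac1{24\nu^2n^4}\langle S_{\Lambda^c}x,x\rangle.\tag{11}$$

For small $t>0$, define an $(n+m)\times N$ matrix $\Psi_t$ by
$$\Psi_te_j=(a_j+t)\sum_{l=0}^{m-1}(tj)^l\phi_{i(j),l}.$$
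All the factors $a_j+t$ are nonzero for small $t$, and $\Psi_t\to\Gamma\Phi$ as $t\to0$.

Consider the $\mu_i$ columns of $\Psi_t$ with $j\in\Lambda$ and $i(j)=i$. They span the same space as the divided differences of orders $0,\dots,\mu_i-1$ of the curve $u\mapsto\sum_lu^l\phi_{i,l}$ at the nodes $tj$. These divided differences converge to $\phi_{i,0},\dots,\phi_{i,\mu_i-1}$. Hence the columns indexed by $\Lambda$ are independent for small $t$, and the projection onto their span converges to $P_{Z_\mu}$.

There are finitely many erasure sets, and each $S_{\Lambda^c}$ is positive definite. So, by (3) and (11), for small $t$ the row space of $\Psi_t$ is $L$-sufficient with
$$L=100\,\nu^2n^4d(n+m).$$
No nonzero $m$-sparse vector is orthogonal to this row space. The first part of Proposition 2.4 gives a pair with at most $m$ rows, and hence with exactly $m$. Since $d\le Cn(n+m)$, we have $\nu\le(e(d+m)/m)^m\le(Cn^2)^m$. Therefore $L\le(2n)^{Cm}$. □

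## 5. Protection of the encoding frame

When $N>n+k$, the matrices of Section 4 are encoding frame protected in the sense of [5, Definition 3.5]. However, the dual frame also carries information. Indeed, in the first case of the proof of Theorem 4.1 it is the standard dual.

To measure what the whole pair reveals about a Parseval frame, define its *exposure* to be
$$\lambda=\|P_W\Theta\|^2,$$
where $W$ is the disclosed space. This is the largest fraction of the energy of a codeword $\Theta x$ that lies in $W$.

**Proposition 5.1.** *Let $G$ be Parseval, and let $(F,M)$ be a decoding pair with exposure $\lambda$ and loss $L$. Then $\lambda L\ge1$. Moreover, $(F,M)$ is also a decoding pair for a Parseval frame whose analysis operator $\Theta'$ satisfies*
$$\|\Theta x-\Theta'x\|\ge2\sqrt{1-\lambda}\,\|x\|\quad\text{for all }x.$$

**Proof.** We have $I=FP_W\Theta$ and $\|F\|^2=\|R_\emptyset\|^2\le L$, which gives the first claim. For the second, take $\Theta'=(2P_W-I)\Theta$. □

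Thus a small exposure leaves every codeword largely undetermined, and it must be paid for in noise. For frames with short vectors, almost nothing more has to be paid.

**Theorem 5.2.** *For each $0<\epsilon\le1/2$ there is a constant $C_\epsilon$ with the following property. Let $s$ be an integer with $1\le s\le n/2$, and let $G$ be a Parseval frame for $\mathbb R^n$ with*
$$\max_j\|g_j\|^2\le\frac1{C_\epsilon(m+n/s)}.$$
*Then $G$ has a decoding pair with at most $C_\epsilon(ms+n)$ rows, exposure at most $(1+\epsilon)s/n$, and loss at most $(1+\epsilon)n/s$.*

**Proof.** Let $\gamma=\epsilon/12$ and $r=\lceil C_2\gamma^{-3}(m+n/s)\rceil$. For a large absolute constant $C_2$, we have $2m/r\le\gamma$, and (6) holds with $\gamma$ in place of $\epsilon$. For large $C_\epsilon$, we have $\|g_j\|^2\le\gamma^2/r$. Theorem 2.5 then partitions all the indices into $r$ blocks with $\|S_b\|\le(1+\gamma)^2/r\le2/r$.

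Call a block *small* if it has fewer than $n$ elements. If there are $\theta r$ small blocks, then taking traces gives
$$1\le\theta\gamma^2+(1-\theta)(1+\gamma)^2.$$
Hence $\theta\le2\gamma$, and the frame operators of the small blocks sum to at most $4\gamma I$.

For every other block we may take $U_b$ to be an isometry. Put $T_b=S_b^{1/2}$ for these blocks and $T_b=0$ for the small ones, and choose the $\Pi_b$ by Lemma 3.2. Let $W$ be the orthogonal sum of the spaces $U_b\Pi_b\mathbb R^n$ over the blocks that are not small. Then
$$GP_W\Theta=\sum_bT_b\Pi_bT_b\preceq(1+\gamma)\frac snI,\tag{12}$$
and, with $E$ as in Section 4,
$$J_\Lambda(W)\succeq\sum_{b\notin E}T_b\Pi_bT_b\succeq\Big(1-4\gamma-\frac{2m}r-\gamma\Big)\frac snI\succeq\Big(1-\frac\epsilon2\Big)\frac snI.$$
So $W$ is $(1+\epsilon)(n/s)$-sufficient.

It remains to obtain independent columns without increasing the exposure. Let $X=(W+\Theta\mathbb R^n)^\perp$, and let $Y$ be spanned by $m$ generic vectors in $X$. Then $P_Y$ is injective on each of the finitely many spaces $P_X\mathbb R^\Lambda$.

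Suppose that $z\in\mathbb R^\Lambda$ is orthogonal to $W\oplus Y$. Then $P_Xz=0$ and $z\perp W$, so $z=(I-P_W)\Theta x$ for some $x$. Thus $P_W\Theta x$ agrees with $\Theta x$ outside $\Lambda$. By (12),
$$(1-\gamma)\|x\|^2\le\|D_{\Lambda^c}\Theta x\|^2\le\|P_W\Theta x\|^2\le\frac{1+\gamma}2\|x\|^2.$$
Hence $x=0$ and $z=0$.

The first part of Proposition 2.4 now applies to $W\oplus Y$, which has dimension at most $rs+m$. Since $P_{W\oplus Y}\Theta=P_W\Theta$, the exposure is bounded by (12). □

For an equal-norm Parseval frame, the hypothesis on the norms is simply $N\ge C_\epsilon n(m+n/s)$.

## 6. Lower bounds

Define the *amplification* of a decoding pair to be $K=\max_\Lambda\|R_\Lambda\|$, and let $q_j$ be as in (2). We first show that a stable pair must disclose evenly spread representations of all vectors. These are weighted Kashin representations (cf. [10]), with the additional restriction that they lie in $W$.

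**Lemma 6.1.** *For every unit vector $f\in\mathbb R^n$, there is a vector $w$ in the disclosed space such that*
$$Gw=f,\qquad\|w\|\le K,\qquad w_j^2\le\frac{K^2-\|G\|^{-2}}m\,q_j\quad\text{for all }j.$$

**Proof.** Start with $\Lambda_0=\emptyset$. For $0\le i\le m$, let $w^{(i)}$ be the shortest solution of $Gw=f$ in $W_{\Lambda_i}$. For $i<m$, obtain $\Lambda_{i+1}$ by adjoining an index $j$ that maximizes $(w_j^{(i)})^2/q_j$. Since $R_{\Lambda_i}^*f$ is one solution, we have $\|G\|^{-1}\le\|w^{(i)}\|\le K$.

The vector $u=w^{(i+1)}-w^{(i)}$ lies in $W_{\Lambda_i}\cap\ker G$, so it is orthogonal to $w^{(i)}$ by minimality. At the adjoined index, $u_j=-w_j^{(i)}$. By (2),
$$\|w^{(i+1)}\|^2-\|w^{(i)}\|^2=\|u\|^2\ge\max_j\frac{(w_j^{(i)})^2}{q_j}.$$
The $m$ left sides sum to at most $K^2-\|G\|^{-2}$, so one of the $w^{(i)}$ has the required properties. □

The repeated orthonormal basis is noted in [10] as a frame without good Kashin representations. It supplies the matching lower bound.

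**Proposition 6.2.** *Let $\ell>m$, and let $G$ consist of $\ell$ copies of each of the vectors $e_1/\sqrt\ell,\dots,e_n/\sqrt\ell$. Every decoding pair for $G$ with at most $k$ rows has loss at least $(1-m/\ell)(1+mn/k)$.*

**Proof.** For some $i$, the set $B$ of indices of the copies of $e_i/\sqrt\ell$ satisfies $\sum_{j\in B}q_j\le k/n$. Apply Lemma 6.1 with $f=e_i$. Since $G$ is Parseval,
$$1=\Big(\frac1{\sqrt\ell}\sum_{j\in B}w_j\Big)^2\le\sum_{j\in B}w_j^2\le\frac{(K^2-1)k}{mn}.$$
On the other hand, $S_{\Lambda^c}\succeq(1-m/\ell)I$, so the loss is at least $(1-m/\ell)K^2$. □

Letting $\ell\to\infty$ and using Theorems 4.1 and 4.2, we obtain our main result.

**Theorem 6.3.** *For all $k\ge m\ge1$ and $n\ge1$,*
$$1+\frac{mn}k\le\mathcal L(n,m,k)\le(2n)^{Cm}.$$
*If $k\ge C(n+m\log2n)$, then*
$$1+\frac{mn}k\le\mathcal L(n,m,k)\le1+C\,\frac{mn}k.$$

Proposition 6.2 also shows that, for fixed $\epsilon$, the number of rows in Theorem 5.2 has the optimal order when $ms\ge n$.

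Repeated vectors are not the only obstruction. For random frames we use the small dimension of $W$, through the argument with Bernstein's inequality that proves Pisier's bound on the $K$-convexity constant (see [12, Chapter 2]).

**Theorem 6.4.** *Let $g_j=x_j/\sqrt N$, where $x_1,\dots,x_N$ are independent and uniform in $\{-1,1\}^n$. Let $n\le k<N/2$, and put*
$$\tau=\min\Big\{\frac n2,\ \frac14\log\frac N{2k}\Big\},\qquad d=\Big\lceil\frac{\log2m}{\log(n/\tau)}\Big\rceil.$$
*With probability at least $1-\sqrt{2k/N}$, every decoding pair with at most $k$ rows has amplification $K$ satisfying*
$$K^2\ge\frac{m\tau}{6d^2k}.$$

**Proof.** Let $\rho=\sqrt{\tau/n}$, so that $\rho^{2d}\le1/(2m)$. For $\alpha\subset\{1,\dots,n\}$, let $\chi_\alpha\in\mathbb R^N$ have entries $N^{-1/2}\prod_{i\in\alpha}x_{ji}$. The Gram matrix of the vectors $\rho^{|\alpha|}\chi_\alpha$ is $\operatorname{diag}(\rho^{2|\alpha|})+Z$, where $Z$ has zero diagonal. Since $\mathbb E\langle\chi_\alpha,\chi_\beta\rangle^2=1/N$ for $\alpha\ne\beta$,
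$$\mathbb E\|Z\|_{HS}^2\le\frac{(1+\rho^2)^{2n}}N\le\frac{e^{2\tau}}N\le\frac1{\sqrt{2kN}}.$$
By Markov's inequality, $\|Z\|_{HS}^2\le1/(2k)$ with the stated probability. Fix such a frame and any decoding pair with at most $k$ rows. Then $k\ge m$ and $\dim W\le2k$.

The sum on the left below is at most the sum of the $2k$ largest eigenvalues of the Gram matrix restricted to $|\alpha|>d$. By Ky Fan's inequality,
$$\sum_{|\alpha|>d}\rho^{2|\alpha|}\|P_W\chi_\alpha\|^2\le2k\rho^{2d+2}+\sqrt{2k}\,\|Z\|_{HS}\le\frac{2k}m.\tag{13}$$

For $y\in\{-1,1\}^n$, let $w^y\in W$ be given by Lemma 6.1 with $f=y/\sqrt n$. With $y$ uniformly distributed, put $\widehat w_\alpha=\mathbb E_y\big[w^y\prod_{i\in\alpha}y_i\big]$. Then $\widehat w_\alpha\in W$ and $\sum_\alpha\|\widehat w_\alpha\|^2\le K^2$. Consider the polynomial
$$p(t)=\sum_\alpha t^{|\alpha|}\langle\widehat w_\alpha,\chi_\alpha\rangle=\frac1{\sqrt N}\sum_{j=1}^N\mathbb E_y\Big[w_j^y\prod_{i=1}^n(1+tx_{ji}y_i)\Big].$$
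It satisfies $p'(0)=\mathbb E_y\langle Gw^y,y\rangle=\sqrt n$. For $|t|\le1$, each product is a probability density in $y$, so
$$|p(t)|\le\frac K{\sqrt{mN}}\sum_j\sqrt{q_j}\le K\sqrt{k/m}.$$

Let $p_d$ be the part of $p$ of degree at most $d$. By (13) and the Cauchy–Schwarz inequality, $|p-p_d|\le K\sqrt{2k/m}$ on $[-\rho,\rho]$. Bernstein's inequality now gives
$$\sqrt\tau=\rho\,p_d'(0)\le d\max_{[-\rho,\rho]}|p_d|\le(1+\sqrt2)\,dK\sqrt{k/m}.$$
Since $(1+\sqrt2)^2<6$, the result follows. □

**Remark 6.5.** Under the hypotheses of Theorem 6.4, and with the probability stated there, we have the following consequences.

1. If $N\ge2ke^{2n}$, then $K^2\ge cmn/(k\log^22m)$. So the term $mn/k$ is also present for typical long sign frames, up to a factor $\log^22m$.
2. If $m\le n^a$ and $\log N\le\sqrt n$, then $d\le2a+2$. Hence $k\ge c_aK^{-2}m\log(N/2k)$, where $c_a>0$ depends only on $a$. In this range, stability under arbitrary noise requires a logarithmic factor like the one in [5, Theorem 6.5], even when both $F$ and $M$ are tailored to the encoder. Theorem 4.1 shows that the required number of rows stops growing with $N$ by the time it reaches order $mn$.

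## 7. Concluding remarks

For $k\ge C(n+m\log2n)$, the worst-case excess noise caused by handing over $k$ rows instead of the encoder is of order $mn/k$, whatever the length of the frame. The bound is attained with the reconstruction formula of [5], by designing the dual frame together with the recovery matrix.

Our constructions are existence proofs, because they rely on Theorem 2.5. As in [5], protection refers to what the equations $F\Theta=I$ and $M\Theta=0$ determine. Intercepted messages reveal more, and we make no cryptographic claim.

We have not determined the order of $\mathcal L(n,m,k)$ for $m\le k<C(n+m\log2n)$, where Theorem 6.3 leaves a wide gap. We also do not know the correct power of $\log 2m$ in Remark 6.5(1).
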